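# Federated Learning under Unequal Model Drift: Minimax Error Floor and the Limits of Drift-Aware User Recruitment

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of dynamic federated learning (FL) by Abdisarabshali et al. bounds the learning error by the sum of the users' model drifts, and it suggests recruiting fast-drifting users more often. We determine how far this analysis can be improved. We consider $N\ge4$ users with equally large datasets, exact local gradients, and $m\ge2$ recruits per round. The losses are smooth, possibly nonconvex, and evolve independently of the recruitment. Each user has its own drift bound, valid at every model. For every list of drift bounds, we find the minimax long-run squared gradient norm up to a factor depending only on the multiplicative heterogeneity constant. The lower bound requires a model dimension polynomial in $N$ and in the number of local steps. With smoothness $\beta$, total drift $D$ per round, and no bound on heterogeneity, the answer is $\Theta(\beta D(1+\sqrt N/m))$ however the drift is distributed. One drifting user is then as harmful as all users drifting together, even if it reports in every round for free. Under bounded heterogeneity, a trimmed sum replaces the total drift, and an optimal scheme leaves out the fastest-drifting users. We also find the floor for recruitment planned in advance.

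**Index Terms.** Federated learning, model drift, user selection, lower bounds, performance analysis.

## I. Introduction

In FL, a server trains a model over a sequence of global rounds. In each round it broadcasts the model, recruits some users, and combines their updates. When the users' datasets keep changing, the gradient of the global loss need not vanish. Its long-run average squared norm, the *error floor*, then measures the quality of training.

### A. Motivation and Solution Overview

The authors of [1] assign a *dynamic model drift* to each user and carry it into a nonconvex convergence bound. Suppose that datasets are equally large, batches are full, and each of $m$ recruits takes one local step of effective size $\Theta(1/\beta)$. The terms of [1, Theorem 1] that persist over time, labeled (b) and (g) there, are then of order

$$\beta\sum_{u=1}^N d_u+\frac{(N-m)^2}{N}\,\mathfrak X_2. \tag{1}$$

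Here $d_u$ is the drift of user $u$ per round, and $\mathfrak X_2$ measures data heterogeneity. That work also recommends recruiting users with larger drift more often.

We show that this recommendation gains at most a constant factor in the worst case, as long as recruiting a user does not itself suppress its drift. The reason is that a drifting user can *tow* the model into regions where the other users' losses have never been examined. Those losses may be static, but the server must still search them for a new stationary point. The information it lacks is therefore held by users whose data have not changed.

### B. Related Work

*1) Optimization under drift:* Variation budgets for convex losses are studied in [2], and tracking of a strongly convex objective in [3]. The authors of [4] measure online nonconvex performance by gradient norms, and [5] proves lower bounds in terms of function variation. These works concern a single sequence of losses, so recruitment does not arise.

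*2) User-specific drift and participation:* The closest work with a separate drift bound for each user is [6]. It studies client-specific averaging windows, with lower bounds based on linear losses and noisy samples. Our gradients are exact, and the difficulty comes from nonconvexity. The authors of [7] find the error floor caused by adversarial dropouts when losses are static.

*3) Static lower bounds:* Our construction uses the chain of [8] and, as in [9], confines disagreement between users to the chain's frontier. The idea of spreading each direction of the chain over many users is from [10], which proves the static $\sqrt N$ lower bound under individual smoothness. We prove the version we need, which has bounded values, uniform heterogeneity, and local steps. The new element is the tow, which lets any drift profile impose this cost repeatedly.

*4) Gradient estimators:* Our estimators adapt [11]–[13] to changing losses through overlapping samples, an idea from survey design [14].

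### C. Summary of Contributions

Under the model of Sec. II, we answer three questions.

- **(Q1) How far can (1) be improved?** Theorems 1 and 2 give matching bounds for every drift profile, heterogeneity level, and budget $m\ge2$.
- **(Q2) Should fast-drifting users be favored?** Not in the worst case. The lower bound survives if the faster half of the users is recruited for free.
- **(Q3) What does planned recruitment cost?** Without a heterogeneity bound, order $\sqrt N$ random recruits per round match full participation. A fixed plan needs order $N$.

## II. System Model

Throughout, $N\ge4$, $2\le m\le N$, and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants.

### A. Losses and Dynamic Model Drift

In round $k=0,1,\dots$, user $u\in[N]$ has a loss $f_u^k:\mathbb R^M\to[0,\infty)$. The global loss is $F^k=\frac1N\sum_uf_u^k$. An *instance* is the whole sequence of losses, fixed before training starts.

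**Assumption 1 (Smoothness).** Every $\nabla f_u^k$ is $\beta$-Lipschitz.

**Assumption 2 (Heterogeneity).** For all $k,\omega$ and every probability vector $p$,

$$\sum_up_u\|\nabla f_u^k(\omega)\|^2\le\mathfrak X_1\Big\|\sum_up_u\nabla f_u^k(\omega)\Big\|^2+\mathfrak X_2,$$

where $\mathfrak X_1\ge1$ and $\mathfrak X_2=\sigma^2\in[0,\infty]$. Setting $\sigma=\infty$ removes the assumption. We use $0\cdot\infty=0$.

**Assumption 3 (Model Drift).** For all $u,k,\omega$,

$$\tfrac1N\big(f_u^{k+1}(\omega)-f_u^k(\omega)\big)\le d_u,\qquad\text{where }0\le d_1\le\dots\le d_N<\infty.$$

**Remark 1 (Relation to [1]).** Assumptions 1 and 2 are those of [1]. Assumption 3 integrates its Definition 1 over the idle part of a round, but imposes it at every model rather than only the current one. This strengthens our lower bound and is an extra requirement for our upper bound.

In [1], a dataset is frozen while its user trains. If training fills at most half of each round, this changes $d_u$ by at most a factor of two. We do not study the regime in which recruitment freezes a dataset almost permanently.

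**Remark 2 (Unequal Datasets).** Suppose the dataset shares, possibly time-varying, lie in $[1/(\kappa N),\kappa/N]$. Multiply each loss by $N$ times its share. The new losses are $\kappa\beta$-smooth. Reweighting $p$ by the shares shows that they satisfy Assumption 2 with $\kappa^2\mathfrak X_1$ and $\kappa^2\mathfrak X_2$. Our results thus extend to this larger class, with constants that also depend on $\kappa$.

### B. Algorithms and Error Floor

In round $k$, the server announces a model $\omega^k$, recruits at most $m$ users, and may send them everything it knows. Each recruit separately makes at most $\ell$ adaptive value-and-gradient queries to $f_u^k$ and reports the results. Algorithms may be randomized and may know all parameters. This covers local gradient steps followed by any aggregation rule. Define

$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla F^k(\omega^k)\|^2 .$$

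An algorithm is *planned* if its recruited sets form a fixed sequence. Let $\mathcal E^{\rm pl}$ be the same infimum over planned algorithms. The recruitment variables of [1] are computed from system parameters, so for given channels they form such a plan.

## III. Trimmed Recruitment Schemes

Fix $n\in[N]$. Our schemes recruit only users $1,\dots,n$, those with the smallest drifts. Each recruit reports $g_u^k=\nabla f_u^k(\omega^k)$. Rounds are grouped into blocks $i=0,1,\dots$ of length $w$. The model equals $\bar\omega_i$ throughout block $i$, and

$$\bar\omega_0=0,\qquad \bar\omega_{i+1}=\bar\omega_i-\eta v_i,\qquad\eta=\frac1{200\beta}.$$

We use three choices of $v_i$.

**(S1) Round robin.** Let $w=\lceil n/m\rceil$. Recruit each retained user once per block, and let $v_i$ be the mean report. This scheme is planned.

**(S2) Rotating panel.** Fix an integer $B\ge4\sqrt{\mathfrak X_1}$ and let $w=\lceil2B/\lfloor m/2\rfloor\rceil\le1+6B/m$. Each block then contains $2B$ pairs of recruitment places, each pair lying within one round. Let $k(i,j)$ be the round of pair $j$ in block $i$.

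Draw independent uniform users $U_{i,j}\in[n]$ for $j\in[B]$. Pair $j$ of block $i$ recruits $U_{i,j}$ and $U_{i+1,j}$. The report of $U_{i+1,j}$ is left unused until the next block. With $\alpha=1/B$ and $v_0=0$, set

$$v_i=(1-\alpha)v_{i-1}+\frac1B\sum_{j=1}^B\Big[g_u^{k(i,j)}-(1-\alpha)g_u^{k(i-1,j)}-\alpha\mu_{u,i}\Big]_{u=U_{i,j}}+\frac\alpha n\sum_{u\le n}\mu_{u,i}. \tag{2}$$

In this scheme $\mu_{u,i}=0$.

**(S3) Rotating panel with memory.** Proceed as in (S2), but with $B=\lceil\sqrt n\rceil$. Use the remaining places to poll $B$ users per block in cyclic order. In (2), let $\mu_{u,i}$ be the latest poll of $u$ by the end of block $i$, or zero if there is none.

## IV. The Hard Instance

Call users $1,\dots,\lceil N/2\rceil$ *slow*. Time is divided into epochs $e=1,2,\dots$. An epoch has $T=2N$ stages, and a stage has $R$ rounds. Each stage has $G$ disjoint groups $H_1,\dots,H_G$ of slow users, each of size at least $N/(4G)$. We use two settings.

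- **(a)** $G$ is even, $2\le G\le N/2$, and $R=\lceil G/(2m)\rceil$. The groups never change.
- **(b)** The algorithm is planned, $N\ge4m$, $G=1$, and $R=\lfloor N/(4m)\rfloor$. The group consists of the slow users not recruited during the stage.

An epoch contains at most $\nu=TR(N\ell+1)$ queries and announced models. Put $P=2000\,\nu TG^2$.

### A. A Chain Shared among the Slow Users

Let $z=(z_1,\dots,z_T)$ with $z_t\in(\mathbb R^P)^G$. The *hint* $b_{t,g}$ is a uniformly random coordinate vector in the $g$-th copy of $\mathbb R^P$. All hints are independent. Using the groups of stage $t$, define

$$\theta_t=\frac1{\sqrt G}\sum_gb_{t,g},\qquad h_{u,t}=\frac{N\,b_{t,g}}{\sqrt G\,|H_g|}\ \text{ for }u\in H_g,$$

and let $h_{u,t}=0$ for users in no group. Then $\|\theta_t\|=1$, $\|h_{u,t}\|\le4\sqrt G$, and $\frac1N\sum_uh_{u,t}=\theta_t$.

Let $\rho(x)=x/\sqrt{1+\|x\|^2}$. Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0.8]$ and $1$ on $[0.9,\infty)$. Put

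$$\psi_0=1,\qquad\psi_t=\psi(\langle\theta_t,\rho(z_t)\rangle),\qquad\pi_t=\prod_{j=t+1}^T(1-\psi_j),$$

and define

$$\Lambda(z)=\sum_{t=1}^T\psi_{t-1}\big(1+\langle\theta_t,\rho(z_t)\rangle\big),\qquad
\Xi_u(z)=\sum_{t=1}^T\psi_{t-1}\pi_{t-1}\langle h_{u,t}-\theta_t,\rho(z_t)\rangle .$$

The functions $\Xi_u$ sum to zero. Their role is to replace the next direction $\theta_t$ by the user's own piece $h_{u,t}$.

### B. Cells and the Tow

Each epoch $e$ has $P$ *cells* $(e,q)$. Each cell has an independent chain $\Lambda^{e,q},\Xi_u^{e,q}$ and a center

$$a_{e,q}=5T(e,\mathbf e_q)\in\mathbb R^{1+P},$$

where $\mathbf e_q$ is the $q$-th coordinate vector. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes on $[2,\infty)$, and has $|\chi'|\le2$. The functions $\chi_{e,q}(y)=\chi(\|y-a_{e,q}\|/T)$ have disjoint supports.

Draw independent uniform *targets* $q_e\in[P]$, and put $q_0=1$. During the first half of epoch $e$, an *anchor* $a^k$ moves at constant speed from $a_{e-1,q_{e-1}}$ to $a_{e,q_e}$. It rests there during the second half. Thus $\|a^{k+1}-a^k\|\le18/R$.

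For a probability vector $s$, define

$$\hat f_u^k(y,z)=\frac{\|z\|^2}{200}-\sum_{e,q}\chi_{e,q}(y)\big(\Lambda^{e,q}(z)+\Xi_u^{e,q}(z)\big)+8Ns_u\sqrt{T^2+\|y-a^k\|^2}+2T+5\sqrt G. \tag{3}$$

Only the square-root term, the *tow*, changes over time. The dimension is $1+P+TGP\le CN^8\ell$. Let $\hat F^k$ be the average of (3) over users.

**Lemma 1 (Regularity).** For an absolute constant $C_1\ge1$, every $\hat f_u^k$ is nonnegative and $C_1\sqrt G$-smooth. At each point, the $N$ gradients lie in a ball of radius $C_1\max\{\sqrt G,N\max_us_u\}$.

**Lemma 2 (Unfinished Chains).** Suppose the anchor rests at the target cell, and $\langle\theta_T,\rho(z_T)\rangle<0.9$ for that cell's chain. Then $\|\nabla\hat F^k(y,z)\|\ge c_1$ for an absolute constant $c_1>0$.

*Proof.* See Appendix A for both lemmas. ∎

**Proposition 1 (Cost of the Tow).** There is an absolute constant $C_0\ge1$ with the following property. Take setting (a) or (b). Suppose $D,\epsilon>0$ satisfy $s_uD\le d_u$ for all $u$, and

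$$C_0\,\epsilon\max\{\sqrt G,\,N\max_us_u\}\le\sigma,\qquad C_0\,\epsilon^2\sqrt G\le\beta DR. \tag{4}$$

Then every algorithm (every planned algorithm, in setting (b)) has error floor at least $c\epsilon^2$ on some instance. This holds even if the budget $m$ counts only slow users.

*Proof.* See Appendix B. ∎

## V. Minimax Analysis

Define the trimmed drift

$$x_n=\beta\,\frac Nn\sum_{u\le n}d_u,$$

and put

$$\Phi=\min_{n\in[N]}\left\{\Big(1-\frac nN\Big)^2\sigma^2+x_n+\min\Big\{\frac{x_n\sqrt n}m,\Big(\frac{x_n\sigma}m\Big)^{2/3}\Big\}\right\},$$

$$\Phi^{\rm pl}=\min_{n\in[N]}\left\{\Big(1-\frac nN\Big)^2\sigma^2+x_n\Big(1+\frac nm\Big)\right\}.$$

**Theorem 1 (Lower Bound).** If $M\ge CN^8\ell$, then

$$\mathcal E\ge c\,\Phi,\qquad\mathcal E^{\rm pl}\ge c\,\Phi^{\rm pl}.$$

Both bounds hold even if the $\lfloor N/2\rfloor$ fastest-drifting users are recruited for free in every round. The hard instances satisfy Assumption 2 with $\mathfrak X_1=1$ and Assumption 3 in absolute value. In particular, users with $d_u=0$ never change.

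*Proof.* See Appendix C. ∎

**Theorem 2 (Matching Upper Bound).** Under Assumptions 1–3, in every dimension and with $\ell=1$, the schemes of Sec. III give

$$\mathcal E\le C_{\mathfrak X_1}\Phi,\qquad\mathcal E^{\rm pl}\le C_{\mathfrak X_1}\Phi^{\rm pl},$$

where $C_{\mathfrak X_1}$ depends only on $\mathfrak X_1$.

*Proof.* See Appendix D. ∎

**Corollary 1.** Let $M\ge CN^8\ell$ and $D_{\rm tot}=\sum_ud_u$. Write $\asymp$ for equality up to factors depending only on $\mathfrak X_1$.

1. If $\sigma=\infty$, then for every drift profile,
$$\mathcal E\asymp\beta D_{\rm tot}\Big(1+\frac{\sqrt N}m\Big),\qquad\mathcal E^{\rm pl}\asymp\beta D_{\rm tot}\frac Nm .$$
2. If $d_1=\dots=d_{N-1}=0$, then
$$\mathcal E\asymp\min\Big\{\frac{\sigma^2}{N^2},\ \beta D_{\rm tot}\Big(1+\frac{\sqrt N}m\Big)\Big\}.$$

*Proof.* In part 1, only $n=N$ gives a finite value. In part 2, the minimum is attained at $n=N-1$ or $n=N$. Then use $(x\sigma/m)^{2/3}\ge\min\{x\sqrt N/m,\sigma^2/N\}$. ∎

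**Interpretation 1: The drift term.** Without a heterogeneity bound, the first term of (1) is optimal for every profile, even with full participation. With a heterogeneity bound, it can be arbitrarily loose, because any $r$ users can be ignored at cost $O((r/N)^2\sigma^2)$.

**Interpretation 2: Asymmetric recruitment.** The lower bound depends only on the recruits spent on the slower half of the users. The optimal schemes use the drifts only to leave out the fastest users and to choose an estimator and its panel size. When $\sigma=\infty$, scheme (S3) needs no drift information.

**Interpretation 3: Partial participation.** The second term of (1) can be removed. For every profile and every $\sigma$, a budget $m\ge\sqrt N$ is within a constant factor of full participation. When $\sigma=\infty$ and $D_{\rm tot}>0$, every fixed plan loses a factor of order $\min\{\sqrt N,N/m\}$.

## VI. Conclusion and Future Work

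We found the minimax error floor of nonconvex FL for every profile of user drifts, assuming exact gradients, comparable dataset sizes, and a sufficiently large dimension. The floor depends on the profile only through trimmed sums. It remains open how the answer changes with mini-batch noise, unequal upload costs, or small dimension. Our lower bound makes no claim about convex losses, where favoring fast-drifting users may help.

## Appendix A: Proof of Lemmas 1 and 2

**Lemma 1.** The map $\rho$ and its first two derivatives are bounded in operator norm, independently of dimension. Hence $|\Lambda|\le2T$ and $\|\nabla\Lambda\|\le C\sqrt T$. The Hessian of $\Lambda$ is block tridiagonal with bounded blocks, so $\|\nabla^2\Lambda\|\le C$.

Next put $\phi_t=\langle h_{u,t}-\theta_t,\rho(z_t)\rangle$ and $\phi_{T+1}=0$. Then $|\phi_t|\le5\sqrt G$, and its first two derivatives are at most $C\sqrt G$. Each $\psi_t$ is nonnegative with bounded Hessian, so $\|\nabla\psi_t\|^2\le C\psi_t$.

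Toss independent coins $0,\dots,T$ with success probabilities $\psi_0,\dots,\psi_T$, and let $\tau$ be the last success. Then $\Xi_u=\mathbb E\,\phi_{\tau+1}$. Thus $|\Xi_u|\le5\sqrt G$, and (3) is nonnegative.

For $i<j$, put $\pi_{ij}=\prod_{l>i,\,l\ne j}(1-\psi_l)$. The laws of the last success and of the last two successes give

$$\sum_i\psi_i\pi_i\le1,\qquad\sum_{i<j}\psi_i\psi_j\pi_{ij}\le1. \tag{5}$$

Regard $\Xi_u$ as a multilinear function of the $\psi_i$, with partial derivatives $\partial_i$. Coin $i$ matters only when all later coins fail. Therefore

$$|\partial_i\Xi_u|\le C\sqrt G\,\pi_i,\qquad|\partial_i\partial_j\Xi_u|\le C\sqrt G\,\pi_{ij}.$$

We have

$$\nabla_{z_i}\Xi_u=(\partial_i\Xi_u)\nabla\psi_i+\psi_{i-1}\pi_{i-1}\nabla\phi_i,$$

so (5) gives $\|\nabla\Xi_u\|^2\le CG$. For $j\ge i+2$, block $(i,j)$ of the Hessian is

$$(\partial_i\partial_j\Xi_u)\nabla\psi_i\nabla\psi_j^\top-\psi_{i-1}\pi_{i-1,j}\nabla\phi_i\nabla\psi_j^\top .$$

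By (5), the squared norms of these blocks sum to at most $CG$. The blocks with $|i-j|\le1$ each have norm at most $C\sqrt G$. Hence $\|\nabla^2\Xi_u\|\le C\sqrt G$.

The cutoffs have disjoint supports, gradients at most $2/T$, and Hessians at most $C/T^2$. The tow has Hessian at most $8N/T=4$. Smoothness now follows from the product rule.

Finally, only $\Xi_u$ and the tow depend on $u$. Their contribution to the gradient has norm at most $C\sqrt G+8Ns_u$. ∎

**Lemma 2.** Suppose first that $\|y-a^k\|\ge T$. The averaged tow has $y$-gradient of norm at least $8/\sqrt2>5$. The cells contribute at most $(2/T)(2T)=4$. Thus $\|\nabla\hat F^k\|\ge1$.

Otherwise the target's cutoff equals $1$. Let $t$ be the first index with $\langle\theta_t,\rho(z_t)\rangle<0.9$. Then $\psi_{t-1}=1$, and

$$\nabla_{z_t}\hat F^k=\frac{z_t}{100}-\lambda\left(\frac{\theta_t}{(1+\|z_t\|^2)^{1/2}}-\frac{\langle\theta_t,z_t\rangle z_t}{(1+\|z_t\|^2)^{3/2}}\right) \tag{6}$$

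for some $\lambda\in[1,1+2\max\psi']$.

The right side of (6) can vanish only if $z_t=r\theta_t$ with $r(1+r^2)^{3/2}=100\lambda$. This forces $r>3$, and so $\langle\theta_t,\rho(z_t)\rangle>3/\sqrt{10}>0.9$.

The norm of (6) is a continuous function of $\lambda$ and of the two coordinates of $z_t$ in a plane containing $\theta_t$ and $z_t$. It tends to infinity with $\|z_t\|$. By compactness, it has a positive minimum on $\{\langle\theta_t,\rho(z_t)\rangle\le0.9\}$, independent of dimension. ∎

## Appendix B: Proof of Proposition 1

**Scaling.** Put $L=C_1\sqrt G\,\epsilon/\beta$ and $f_u^k(\omega)=\epsilon L\,\hat f_u^k(\omega/L)$. Take $C_0=144C_1$.

Lemma 1 gives Assumption 1. By Lemma 1 and (4), the gradients at each point lie in a ball of radius $\sigma$. Their variance under any weights is thus at most $\sigma^2$, which is Assumption 2 with $\mathfrak X_1=1$. Also,

$$\tfrac1N|f_u^{k+1}-f_u^k|\le\epsilon L\cdot8s_u\cdot\frac{18}R\le s_uD\le d_u .$$

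So every realization is an admissible instance. We continue in the coordinates $(y,z)=\omega/L$.

**Visits made in advance.** Call epoch $e$ *spoiled* if a query made before it lies in the support of $\chi_{e,q_e}$. The run before epoch $e$ is independent of $q_e$, and each query touches at most one cell. The expected number of spoiled epochs among the first $I$ is therefore at most $I\nu/P\le I/2000$.

**A censored run.** Fix an epoch $e$. Condition on the algorithm's randomness, all targets, and all hints outside the target cell $(e,q_e)$. Run the algorithm with modified answers:

- Before epoch $e$, delete the target cell's term from (3).
- During stage $t$ of epoch $e$, replace $\psi_t,\dots,\psi_T$ by zero in that term.

In stage $t$, the $t$-th summands of $\Lambda$ and $\Xi_u$ then add up to $\psi_{t-1}(1+\langle h_{u,t},\rho(z_t)\rangle)$, and all later summands vanish. An answer to user $u$ thus depends only on hints of earlier stages and on the stage-$t$ hint of its own group, if it has one.

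We may therefore disclose the hints gradually. All hints of a stage are disclosed when the stage ends. During the stage, a recruit learns its group's hint, and the server learns it at the end of that round.

In setting (a), each party knows at most $(R-1)m+1\le G/2$ hints of the current stage. In setting (b), it knows none. Users that are not slow hold no hints, so recruiting them does not affect these counts. Given a party's knowledge, the hints undisclosed to it remain uniform.

**Guessing a hint.** Say that a query or announced model *guesses* a hint $b_{j,g}$ if the hint is undisclosed to the party choosing that point and

$$|\langle b_{j,g},\rho(z_j)\rangle|>\frac1{20\sqrt G}.$$

Since $\|\rho(z_j)\|<1$, fewer than $400G$ coordinates are that large. The probability of any guess during epoch $e$ of the censored run is at most

$$\nu\cdot TG\cdot\frac{400G}P=\frac15 .$$

If no guess occurs, then every point chosen in stage $t$ satisfies, for all $j\ge t$,

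$$\langle\theta_j,\rho(z_j)\rangle\le\frac1{\sqrt2}+\frac1{20}<0.8 . \tag{7}$$

The censored and true losses agree near each such point. If the epoch is also unspoiled, induction over the queries shows that the two runs coincide through epoch $e$. Then (7) with $j=T$ and Lemma 2 give $\|\nabla F^k(\omega^k)\|\ge c_1\epsilon$ throughout the second half of the epoch.

**A fixed instance.** For every $I$, the expected fraction of rounds in the first $I$ epochs with $\|\nabla F^k(\omega^k)\|\ge c_1\epsilon$ is at least

$$\frac12\Big(1-\frac15-\frac1{2000}\Big)>\frac38 .$$

These fractions lie in $[0,1]$. By the reverse Fatou lemma over the random instance, some fixed instance has an expected fraction whose limit superior is at least $3/8$. Its error floor is at least $\frac38c_1^2\epsilon^2$. ∎

## Appendix C: Proof of Theorem 1

Unused coordinates can be added to any instance, so it suffices to construct instances of dimension at most $M$. Let $\Phi^*$ denote $\Phi$ or $\Phi^{\rm pl}$, and assume $\Phi^*>0$.

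**Step 1: Common drift.** We first show that the floor is at least $x_1/8$. Assume $d_1>0$, and choose $r$ with $2\beta r^2=Nd_1$. Give every user the one-dimensional loss

$$\beta r\sqrt{r^2+(\omega-\xi_kr)^2},$$

where the $\xi_k$ are independent uniform signs. These losses are admissible.

The model $\omega^k$ is independent of $\xi_k$. With probability at least $1/2$ we have $|\omega^k-\xi_kr|\ge r$, and then the squared gradient is at least $\beta^2r^2/2$. The expected error is thus at least $x_1/8$ in every round. The gradients are bounded, so the reverse Fatou lemma gives a fixed instance.

This settles the case $\Phi^*\le4x_1$. Taking $n=1$ shows that $\Phi^*\le\sigma^2+2x_1$. We may therefore assume $\Phi^*\le2\sigma^2$.

**Step 2: Distributing the tow.** Put $\epsilon^2=\gamma\Phi^*$ for a small absolute constant $\gamma\le1/(8C_0^2)$. Then $C_0\epsilon\le\sigma/2$. Define

$$j=\max\{1,\lceil C_0\epsilon N/\sigma\rceil\},\qquad n=N-j+1,\qquad D=\sum_{u\le n}d_u,\qquad x=\beta D.$$

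We have $n\ge N/2$, so $x_n\le2x$. Also $(1-n/N)^2\sigma^2\le C_0^2\epsilon^2\le\Phi^*/2$. Evaluating the minimum at this $n$ gives, in the two cases respectively,

$$\Phi\le4x+4\min\Big\{\frac{x\sqrt N}m,\Big(\frac{x\sigma}m\Big)^{2/3}\Big\},\qquad\Phi^{\rm pl}\le4x\Big(1+\frac Nm\Big). \tag{8}$$

In particular, $D>0$. Set

$$s_u=\frac{\min\{d_u,d_n\}}{\sum_v\min\{d_v,d_n\}} .$$

The denominator is at least $D$ and at least $jd_n$. Hence $s_uD\le d_u$ and $s_u\le1/j$. The latter gives $C_0\epsilon Ns_u\le\sigma$.

**Step 3: Choosing the chain.** It remains to choose a setting with $C_0\epsilon\sqrt G\le\sigma$ and $C_0\epsilon^2\sqrt G\le xR$.

*Case $\Phi^*\le20x$.* Use setting (a) with $G=2$ and $R=1$. Both conditions hold for small $\gamma$.

*Planned case with $\Phi^{\rm pl}>20x$.* By (8), $N>4m$. In setting (b), $R\ge N/(8m)$, so $\Phi^{\rm pl}\le5xN/m\le40xR$. Both conditions hold for small $\gamma$.

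*Unrestricted case with $\Phi>20x$.* By (8),

$$\epsilon^2\le5\gamma\min\Big\{\frac{x\sqrt N}m,\Big(\frac{x\sigma}m\Big)^{2/3}\Big\}. \tag{9}$$

Use setting (a), with $G$ the largest even integer at most $\min\{N/2,\sigma^2/(C_0\epsilon)^2\}$. This minimum is at least $2$. The first condition holds, and

$$\frac R{\sqrt G}\ge\frac{\sqrt G}{2m}\ge\frac1{4m}\min\Big\{\sqrt N,\frac\sigma{C_0\epsilon}\Big\}.$$

The second condition therefore follows from $4C_0\epsilon^2\le x\sqrt N/m$ and $4C_0^2\epsilon^3\le x\sigma/m$. Both hold by (9) for small $\gamma$.

In every case, Proposition 1 gives a floor of at least $c\gamma\Phi^*$. ∎

## Appendix D: Proof of Theorem 2

Fix $n$, taking $n=N$ if $\sigma=\infty$. Let $\tilde F^k=\frac1n\sum_{u\le n}f_u^k$. Sums over $i$ run over the first $I$ blocks. Terms written $O(1)$ may depend on the instance and the scheme, but not on $I$.

**Step 1: Drift controls changes of gradient.** Define

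$$J_{u,i}=f_u^{iw}(\bar\omega_i)-f_u^{(i+1)w}(\bar\omega_i)+wNd_u\ge0,\qquad J_i=\frac1n\sum_{u\le n}J_{u,i}.$$

Let $iw\le k\le k'\le(i+1)w$. The function $\varphi=f_u^k-f_u^{k'}+(k'-k)Nd_u$ is nonnegative and $2\beta$-smooth, so $\|\nabla\varphi\|^2\le4\beta\varphi$. Assumption 3 also gives $\varphi(\bar\omega_i)\le J_{u,i}$. Hence

$$\|\nabla f_u^k(\bar\omega_i)-\nabla f_u^{k'}(\bar\omega_i)\|^2\le4\beta J_{u,i}. \tag{10}$$

Put $Z_{u,i}=2\sqrt{\beta J_{u,i}}+\beta\eta\|v_i\|$ and $Q_i=\frac1n\sum_{u\le n}Z_{u,i}^2$. For rounds $k\le k'$ in blocks $i\le i'$, (10) and smoothness give

$$\|g_u^k-g_u^{k'}\|\le\sum_{l=i}^{i'}Z_{u,l}. \tag{11}$$

Moreover,

$$4\beta J_i\le Q_i\le8\beta J_i+2\beta^2\eta^2\|v_i\|^2. \tag{12}$$

**Step 2: Estimation error.** Let $\Gamma_i=\nabla\tilde F^{(i+1)w}(\bar\omega_i)$. We claim that

$$\sum_i\mathbb E\|v_i-\Gamma_i\|^2\le22\sum_i\mathbb EQ_i+\frac12\sum_i\mathbb E\|\Gamma_i\|^2+Ib+O(1), \tag{13}$$

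where $b=4\sigma^2/B^2$ for (S2) and $b=0$ for (S1) and (S3).

For (S1), (10) gives $\|v_i-\Gamma_i\|^2\le Q_i$ directly.

For (S2) and (S3), put

$$\bar g_i=\frac1{nB}\sum_{u\le n,\,j\le B}g_u^{k(i,j)},\qquad Y_i=\frac1{nB}\sum_{u\le n,\,j\le B}\|g_u^{k(i,j)}-\mu_{u,i}\|^2 .$$

The models $\bar\omega_0,\dots,\bar\omega_i$ and the vectors $\mu_{u,i}$ depend only on panels with index below $i$. Conditionally on those panels, (2) reads

$$v_i-\bar g_i=(1-\alpha)(v_{i-1}-\bar g_{i-1})+\zeta_i,$$

where $\zeta_i$ is an average of $B$ independent centered vectors. The bracket in (2) equals

$$(1-\alpha)\big(g_u^{k(i,j)}-g_u^{k(i-1,j)}\big)+\alpha\big(g_u^{k(i,j)}-\mu_{u,i}\big).$$

By (11),

$$\mathbb E\|\zeta_i\|^2\le\frac1B\,\mathbb E\Big[4Q_{i-1}+4Q_i+\frac{2Y_i}{B^2}\Big].$$

Summing the recursion gives $\sum_i\mathbb E\|v_i-\bar g_i\|^2\le B\sum_{i\ge1}\mathbb E\|\zeta_i\|^2+O(1)$. Also $\|\bar g_i-\Gamma_i\|^2\le Q_i$ by (10). Therefore

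$$\sum_i\mathbb E\|v_i-\Gamma_i\|^2\le18\sum_i\mathbb EQ_i+\frac4{B^2}\sum_i\mathbb EY_i+O(1).$$

In (S2), Assumption 2 and (10) give $Y_i\le2\mathfrak X_1(\|\Gamma_i\|^2+Q_i)+\sigma^2$. Since $B^2\ge16\mathfrak X_1$, (13) follows.

In (S3), every retained user is polled within any $B$ consecutive blocks. By (11), $Y_i\le B\sum_{l=i-B+1}^iQ_l$ for $i\ge B$. Thus $\sum_i\mathbb EY_i\le B^2\sum_i\mathbb EQ_i+O(1)$, and (13) follows again.

**Step 3: Descent.** Smoothness and $\beta\eta\le1/2$ give

$$\tilde F^{(i+1)w}(\bar\omega_{i+1})\le\tilde F^{iw}(\bar\omega_i)-J_i+\frac{wx_n}\beta-\frac\eta2\|\Gamma_i\|^2-\frac\eta4\|v_i\|^2+\frac\eta2\|v_i-\Gamma_i\|^2 .$$

Sum over $i$, use $\tilde F\ge0$, and insert (13) and (12). Since $88\beta\eta\le1/2$ and $22\beta^2\eta^2\le1/4$,

$$\sum_i\mathbb E\Big[\frac\eta4\|\Gamma_i\|^2+\frac12J_i\Big]\le I\Big(\frac{wx_n}\beta+\frac{\eta b}2\Big)+O(1).$$

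For a round $k$ in block $i$, (10) gives $\|\nabla\tilde F^k(\omega^k)\|^2\le2\|\Gamma_i\|^2+8\beta J_i$. Multiplying the last display by $8/\eta$ yields

$$\limsup_{K\to\infty}\frac1K\sum_{k<K}\mathbb E\|\nabla\tilde F^k(\omega^k)\|^2\le1600\,wx_n+4b. \tag{14}$$

**Step 4: The users left out.** Let $u>n$ and $\lambda=1/(4\mathfrak X_1)$. Apply Assumption 2 with weight $\lambda$ on $u$ and weight $(1-\lambda)/n$ on each retained user:

$$\lambda\|\nabla f_u^k\|^2\le2\mathfrak X_1\|\nabla\tilde F^k\|^2+2\mathfrak X_1\lambda^2\|\nabla f_u^k\|^2+\sigma^2 .$$

Thus $\|\nabla f_u^k\|^2\le16\mathfrak X_1^2\|\nabla\tilde F^k\|^2+8\mathfrak X_1\sigma^2$, and so

$$\|\nabla F^k\|^2\le34\,\mathfrak X_1^2\|\nabla\tilde F^k\|^2+16\,\mathfrak X_1\Big(1-\frac nN\Big)^2\sigma^2. \tag{15}$$

**Step 5: Parameters.** The right side of (14) is at most:

- $Cx_n(1+n/m)$ for (S1);
- $Cx_n(1+\sqrt n/m)$ for (S3);
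- $C\sqrt{\mathfrak X_1}\big(x_n+(x_n\sigma/m)^{2/3}\big)$ for (S2) with $B=\lceil\max\{4\sqrt{\mathfrak X_1},(m\sigma^2/x_n)^{1/3}\}\rceil$, when $x_n>0$ and $\sigma<\infty$.

If $x_n=0$ or $\sigma=\infty$, scheme (S3) already attains the inner minimum in $\Phi$. Combining these bounds with (15) and minimizing over $n$ proves the theorem. ∎

## References

[1] P. Abdisarabshali, K. T. Kim, M. Langberg, W. Su, and S. Hosseinalipour, "Dynamic D2D-assisted federated learning over O-RAN: Performance analysis, MAC scheduler, and asymmetric user selection," arXiv:2404.06324, 2024.

[2] O. Besbes, Y. Gur, and A. Zeevi, "Non-stationary stochastic optimization," *Oper. Res.*, 2015.

[3] J. Cutler, D. Drusvyatskiy, and Z. Harchaoui, "Stochastic optimization under distributional drift," *J. Mach. Learn. Res.*, 2023.

[4] E. Hazan, K. Singh, and C. Zhang, "Efficient regret minimization in non-convex games," *ICML*, 2017.

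[5] Z. Guan, Y. Zhou, and Y. Liang, "On the hardness of online nonconvex optimization with single oracle feedback," *ICLR*, 2024.

[6] Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[7] L. Su, M. Xiang, J. Xu, and P. Yang, "Federated learning in the presence of adversarial client unavailability: Minimax rates," arXiv:2305.19971, 2023.

[8] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

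[11] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[12] A. Cutkosky and F. Orabona, "Momentum-based variance reduction in non-convex SGD," *NeurIPS*, 2019.

[13] Z. Li, S. Hanzely, and P. Richtárik, "ZeroSARAH: Efficient nonconvex finite-sum optimization with zero full gradient computation," arXiv:2103.01447, 2021.

[14] H. D. Patterson, "Sampling on successive occasions with partial replacement of units," *J. R. Stat. Soc. B*, 1950.
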